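# One-Probe Sketches of Optimal Size for Approximate Nearest Neighbor in Dense Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Nearest Neighbor (ANN) search admits sublinear sketches when neighborhoods are well populated. If a query has $m$ of the $n$ stream points within distance $r$, one can keep about $k=n/m$ random points and index them. With the optimal hashing-based index, answering a $c$-approximate Euclidean query in $k^{o(1)}$ time takes $k^{c^4/(c^2-1)^2+o(1)}$ space.

We show that this exponent drops to its *square root* when the queries come from the same source as the data. Our one-pass sketch stores $O(k^{c^2/(c^2-1)+\epsilon})$ points in a single data-independent hash table. A query or insertion takes *one probe* and $O(d\log k)$ time. On every stream, the sketch answers almost all arrivals outside a set whose members have few neighbors among one another. In particular, it answers almost all arrivals of any stream with packing number at most $k$. It also gives guarantees for Poisson streams and supports deletions and sliding windows.

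We prove a matching cell-probe lower bound, so $c^2/(c^2-1)$ is the exact one-probe exponent. As $c\to1$, the exponent for any fixed number of probes is $\Theta(1/(c-1))$, against $\Theta(1/(c-1)^2)$ for arbitrary queries.

## 1 Introduction

A search system that runs on a stream often takes its queries from the stream itself. A duplicate filter compares each new article with the earlier ones, and a cache compares each request with those already served. Such a system cannot store everything and has little time for each item. We study how much memory it needs when it may look at only one place in that memory per item.

**Approximate Nearest Neighbor (ANN):** In the $(c,r)$-ANN problem, a query that has a data point within distance $r$ must receive one within distance $cr$. On $k$ points, locality-sensitive hashing (LSH) uses $k^\rho$ tables and probes each of them [IM98]. In Euclidean space one can take $\rho=1/c^2+o(1)$ [AI06].

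Very fast queries need more space. The first bounds were $k^{O(1/(c-1)^2)}$ for $c$ near 1 [IM98, KOR98]. Panigrahy [Pan06] obtained space $k^{1/(1-\rho')}$, with $\rho'\approx2.06/c$ for large $c$. Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17] reached space $k^{c^4/(c^2-1)^2+o(1)}$ with query time $k^{o(1)}$, and proved that this space is necessary for one probe. An exponent of order $1/(c-1)^2$ is necessary for any constant number of probes [AIP06].

**Dense Streams:** Danait, Das and Bhore [DDB25] consider streams in which each $r$-ball receives a Poisson number of points with mean $m$. They apply LSH to a sample of about $k=n/m$ points, obtaining space $k^{1+\rho}$ and query time $k^\rho$, and they prove an $\Omega(k)$-bit lower bound. They ask for finer trade-offs and for guarantees beyond the Poisson model. Other sublinear sketches are known in low dimension [HK12] and for queries with few similar items [CBS20].

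Sampling reduces the problem to a worst-case instance of size $k$, but it loses a symmetry. In a stream, a query and its neighbors come from the same source, and those neighbors are themselves queries.

**Queries from the Data Distribution:** Searching a single leaf of a partition tree has been analyzed for structured data, such as doubling measures [DS13], and for product distributions [BD26]. Khanna, Padaki and Waingarten [KPW26] learn a search tree for a query distribution, assuming that a good one exists. We make no assumption on intrinsic dimension or on the existence of a good partition.

> *Is a dense stream that supplies its own queries easier to search than a worst-case set of $k$ points, and by how much?*

### 1.1 Problem Definitions

**Problem 1** (*Streaming $(c,r)$-ANN with in-stream queries*). Let $(\mathcal X,D)$ be a separable metric space with closed balls $B(x,r)$. The input has one of two forms.

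- **Arbitrary stream.** A sequence $x_1,\dots,x_n$ is fixed independently of the algorithm's coins. Each point is first queried and then inserted. We write $\mu$ for the empirical distribution, treating repeated points as distinct elements, and $q$ for a uniformly random arrival. The points *available* to $q$ are the earlier ones.
- **Poisson stream.** The data is a Poisson process with intensity $n\mu$, for an unknown probability measure $\mu$. The query $q\sim\mu$ is independent of the data, and all data points are available to it.

The query *succeeds* if the sketch returns an available point in $B(q,cr)$.

The *occupancy* of $x$ is $n\mu(B(x,r))$. The *packing number* is the largest number of points in the support of $\mu$ that are pairwise more than $r$ apart. Our parameter $k$ will be either $n/m$, for occupancy at least $m$, or an upper bound on the packing number.

### 1.2 Our Contributions

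We state the results for Euclidean space. Fix $c>1$ and $\epsilon,\delta>0$, and let $N=k^{c^2/(c^2-1)+\epsilon}\le n$. In $\ell_p$ with $1\le p\le2$, replace $c^2$ by $c^p$.

1. **One probe on every stream (Theorem 3.6).** The sketch stores $O(N)$ points and takes $O(d\log k)$ time per operation. For every input there is a set $F$ such that each point of $F$ has less than $\delta/k$ mass of $F$ within distance $r$. The probability that $q$ lies outside $F$ and fails is at most $\delta$.
2. **Poisson streams (Corollary 3.7).** If all occupancies equal $m$, the query succeeds with probability at least $1/2-2\delta$. If $\mu$ is also invariant under a transitive group of isometries, every fixed query in its support succeeds with probability at least $1-\delta$.
3. **Worst-case streams (Theorem 3.8).** If the packing number is at most $k$, the query succeeds with probability at least $1-2\delta$. A cascade of sketches keeps $O(N\log n)$ points in expectation and matches *every* other point, on arrival, to a kept point within distance $cr$. Its expected total time is $O(nd\log k)$.
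4. **A matching lower bound (Theorem 3.11).** No one-probe sketch has a smaller exponent, even with a data-dependent hash function of $o(k)$ bits.

The table omits factors of $d$ and arbitrarily small terms in the exponents.

| Method | Query time | Space | $c=2$ | $c=1.1$ |
|---|---|---|---|---|
| [DDB25] with [AI06] | $k^{1/c^2}$ | $k^{1+1/c^2}$ | $k^{1.25}$ | $k^{1.83}$ |
| $k$ points indexed by [ALRW17] | $k^{o(1)}$ | $k^{c^4/(c^2-1)^2}$ | $k^{1.78}$ | $k^{33.2}$ |
| This paper | $\log k$, one probe | $k^{c^2/(c^2-1)}$ | $k^{1.33}$ | $k^{5.76}$ |

The first two rows allow any fixed query with a populated ball, while the third concerns in-stream queries. Some exceptional queries are unavoidable: occupancy alone does not give high success probability below the worst-case exponent (Theorem 3.11(b)).

**Techniques.** Suppose first that the data consists of noisy copies of $k$ random centers on a sphere. If two copies of a center have correlation $\alpha=1-1/c^2$, each has correlation $\sqrt\alpha$ with the center. The worst-case exponent is $1/\alpha^2$, so indexing the centers gives $1/\alpha$. General streams need not split into clusters. For example, the unit sphere has packing number $d+1$ at $r=\sqrt2$, but covering it takes exponentially many sets of diameter $\sqrt2$.

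We instead assign each point a *cost*, which controls both the mass and the radius of its hash bucket. Convexity bounds the cost by $\ln k$ plus a distance term, as in [KT17]. That bound gives nothing for $c\le\sqrt2$. Lemma 3.1 shows that a point and a random neighbor pay the distance term only once between them. Hence expensive points cannot have many expensive neighbors.

Several ingredients come from earlier work. We use random Fourier features [RR07] and the exponential-race form of consistent sampling [LE18]. Entropy was used to count buckets in [Pan06]. Lemma 3.3 is a discrete form of Duncan's relation between information and prediction error [Dun70]. The coupling in Lemma 3.1 is modeled on Föllmer's drift (see [Leh13]), and a Gaussian version of that lemma can be derived from Chen's convexity theorem [Che23]. The lower bound combines cell sampling and hypercontractivity, following [PTW10, ALRW17].

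## 2 Preliminaries

### 2.1 Feature Families

**Definition 2.1.** A *feature family* is a distribution $\mathcal F$ on measurable functions $f:\mathcal X\to[-1,1]$. Put
$$\Delta(x,y)=\tfrac12\,\mathbb E_f\,(f(x)-f(y))^2 .$$
For $0<a_1<a_2\le2$, the family is *$(r,cr,a_1,a_2)$-separating* if

- $D(x,y)\le r$ implies $\Delta(x,y)\le a_1$;
- $D(x,y)>cr$ implies $\Delta(x,y)\ge a_2$.

Its *ratio* is $\varrho=a_1/a_2$.

Define $\phi_x\in L^2(\mathcal F)$ by $\phi_x(f)=f(x)$. Then $\|\phi_x-\phi_y\|^2=2\Delta(x,y)$.

For $\ell_p^d$ with $1\le p\le2$, take $f(x)=\cos(\langle w,x\rangle/\sigma+\varphi)$. Here $\varphi$ is uniform in $[0,2\pi]$, and the coordinates of $w$ are independent with characteristic function $e^{-|s|^p}$. Then
$$\Delta(x,y)=\tfrac12\left(1-e^{-\|x-y\|_p^p/\sigma^p}\right).$$
Taking $\sigma/r$ to be a large constant makes $\varrho$ arbitrarily close to $1/c^p$. The constants $a_1,a_2$ do not depend on $r$ or $d$, and a feature takes $O(d)$ real operations to evaluate.

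Any $(r,cr,p_1,p_2)$-sensitive LSH family with $p_2<p_1<1$ also gives a feature family. Assign pairwise independent uniform signs to the hash values. Then $\Delta$ is the probability of not colliding, and $\varrho=(1-p_1)/(1-p_2)$.

### 2.2 Relative Entropy and Concentration

We write $\mathrm{KL}$ for relative entropy in nats and use its chain rule and joint convexity. Let $\kappa(a,a')$ be the relative entropy between $\pm1$ variables with means $a$ and $a'$. Since $\partial_a^2\kappa=1/(1-a^2)$, Taylor's theorem gives
$$\frac{(a-a')^2}{2}\le\kappa(a,a')\le\frac{(a-a')^2}{2(1-s^2)}\qquad\text{for }|a|,|a'|\le s<1. \tag{1}$$

We also use the bounded-differences form of the Efron–Stein inequality. If changing one of $t$ independent arguments changes a function by at most $s$, then its variance is at most $ts^2/4$.

### 2.3 Hypercontractivity

A *$\beta$-copy* of $z\in\{\pm1\}^d$ has independent $\pm1$ coordinates with means $\beta z_j$. Let $P_z$ be its law, and let $\mathrm{vol}$ be the uniform measure on the cube. The Bonami–Beckner inequality [O'D14], applied to the indicator of a set $A$, states that for uniform $z$ and every $\theta>0$,
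$$\mathbb E_z\,P_z(A)^{1+\theta}\le \mathrm{vol}(A)^{(1+\theta)/(1+\beta^2\theta)}. \tag{2}$$

## 3 Streaming $(c,r)$-ANN with One Probe

Fix a separating family and constants $\epsilon,\delta\in(0,1)$. Asymptotic notation refers to $k\to\infty$. In the upper bounds it depends only on $a_1,a_2,\epsilon,\delta$.

### 3.1 The Algorithm

Choose a constant $\tau\in(0,1/20]$ such that $16\tau<a_2-a_1$ and
$$\frac{a_2}{a_2-a_1-16\tau}\le\frac1{1-\varrho}+\frac\epsilon2 .$$
Choose a constant integer $b$ with $\ln(2b+2)\le\tau^3b/8$, and put $L=\lceil 8\ln(8/\delta)/(\tau\delta)\rceil$. Let $t$ be the least multiple of $b$ for which $\lambda=t\tau^2/2$ satisfies
$$\lambda(a_2-a_1-16\tau)\ge\ln(k/\delta). \tag{3}$$
Set $N=\lceil e^{\lambda a_2}\rceil$. Then $t=O(\log k)$, $\lambda\to\infty$, and $N\le k^{1/(1-\varrho)+\epsilon}$ for large $k$.

Draw independent features $f_1,\dots,f_t$. Each point $x$ defines a slightly biased distribution on *keys* $u\in\{\pm1\}^t$:
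$$W(u\mid x)=\prod_{j=1}^t\frac{1+\tau u_jf_j(x)}2 .$$
Split the coordinates into $t/b$ blocks of length $b$, and let $W_i(\cdot\mid x)$ be the marginal on block $i$. For each block $i$ and each $v\in\{\pm1\}^b$, draw an independent exponential variable $E_{i,v}$ of mean 1. Define
$$g_i(x)=\arg\min_{v}\frac{E_{i,v}}{W_i(v\mid x)},\qquad g(x)=\big(g_1(x),\dots,g_{t/b}(x)\big),$$
breaking ties in a fixed order.

For fixed $x$ and fixed features, the ratios in block $i$ are independent exponentials with rates $W_i(v\mid x)$. Therefore $g(x)$ has law $W(\cdot\mid x)$, and the $t/b$ minima are independent exponentials of mean 1.

**Algorithm 1: one-probe sketch.**

*Preprocessing.* Draw $g$. Create $\lceil4N/\delta\rceil$ empty cells, and draw a pairwise independent uniform map from keys to cells.

*Inserting $x$.*
1. Give $x$ an independent uniform priority in $[0,1]$.
2. If the priority is at most $N/n$, call $x$ *sampled* and add it to the cell of $g(x)$.
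3. Retain only the $L$ points of lowest priority in that cell.

*Querying $q$.* Read the cell of $g(q)$. Return a point of it within distance $cr$ of $q$, or `NULL` if there is none.

### 3.2 Correctness

The measure $\mu$ is used only in the analysis. For a probability measure $\nu$, put $W(u\mid\nu)=\int W(u\mid y)\,d\nu(y)$. Define
$$\imath(x,u)=\ln\frac{W(u\mid x)}{W(u\mid\mu)},\qquad C(x)=\mathbb E\,\imath(x,g(x))=\mathbb E_{f_1,\dots,f_t}\mathrm{KL}\big(W(\cdot\mid x)\,\|\,W(\cdot\mid\mu)\big).$$
We call $C(x)$ the *cost* of $x$. The *exceptional set* is
$$F=\{x: C(x)>\lambda(a_2-4\tau)\}.$$
It depends on $\mu$ but not on the coins. We first show that $F$ is sparse, and then that points outside $F$ are usually answered.

**Lemma 3.1** (Neighbors share their cost). *Let $x\in\mathcal X$, and let $\nu$ be a probability measure with $\nu\le K\mu$. Then, for $Y\sim\nu$,*
$$C(x)+\mathbb E\,C(Y)\le2\ln K+2(1+6\tau)\lambda\,\mathbb E\,\Delta(x,Y).$$

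*Proof.* Fix the features until the last step. Draw $Y\sim\nu$ and then $U\sim W(\cdot\mid Y)$. Write
$$x_j=f_j(x),\qquad y_j=f_j(Y),\qquad \bar y_j=\mathbb E[y_j\mid U_{<j}].$$
Given $U_{<j}$, the bit $U_j$ has mean $\tau\bar y_j$. Given also $Y$, it has mean $\tau y_j$. Since $W(\cdot\mid\nu)\le K\,W(\cdot\mid\mu)$, the chain rule gives
$$\mathbb E_Y\,\mathrm{KL}\big(W(\cdot\mid Y)\,\|\,W(\cdot\mid\mu)\big)\le\ln K+\sum_j\mathbb E\,\kappa(\tau y_j,\tau\bar y_j). \tag{4}$$

We now modify $U$ to obtain a key $V$ for $x$. Let $s_j\in\{\pm1\}$ be the sign of $x_j-\bar y_j$, taking $s_j=1$ at zero, and put
$$\theta_j=\frac{\tau|x_j-\bar y_j|}{1-s_j\tau\bar y_j}\in[0,1].$$
Using a fresh coin, set $V_j=s_j$ with probability $\theta_j$, and $V_j=U_j$ otherwise. Given $U_{<j}$, the string $V_{<j}$ is independent of $(Y,U_j)$. Hence
$$\mathbb E[V_j\mid U_{<j},V_{<j}]=(1-\theta_j)\tau\bar y_j+\theta_js_j=\tau x_j .$$
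It follows that $V$ has law $W(\cdot\mid x)$.

If we also condition on $Y$, the mean of $V_j$ is $\tau v_j$, where
$$v_j=x_j+(1-\theta_j)(y_j-\bar y_j).$$
We have $|v_j|\le3$ and
$$|v_j-y_j|\le|x_j-\bar y_j|+2\theta_j\le\frac{1+\tau}{1-\tau}\,|x_j-\bar y_j|. \tag{5}$$

Let $P(\cdot\mid y)$ be the law of $V$ given $Y=y$. Its average over $\nu$ is $W(\cdot\mid x)$, so
$$\begin{aligned}
\mathrm{KL}\big(W(\cdot\mid x)\,\|\,W(\cdot\mid\mu)\big)
&\le\ln K+\mathrm{KL}\big(W(\cdot\mid x)\,\|\,W(\cdot\mid\nu)\big)\\
&\le\ln K+\mathbb E_Y\,\mathrm{KL}\big(P(\cdot\mid Y)\,\|\,W(\cdot\mid Y)\big)\\
&\le\ln K+\sum_j\mathbb E\,\kappa(\tau v_j,\tau y_j).
\end{aligned} \tag{6}$$
The second line is joint convexity. The third is the chain rule, followed by Jensen's inequality to add the conditioning on $U_{<j}$.

Add (4) and (6), and apply (1) and (5). The sum is at most
$$2\ln K+\frac{(1+\tau)^2}{(1-\tau)^2(1-9\tau^2)}\cdot\frac{\tau^2}2\sum_j\mathbb E\big[(y_j-\bar y_j)^2+(x_j-\bar y_j)^2\big].$$
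The first fraction is at most $1+6\tau$ for $\tau\le1/20$. Because $\bar y_j$ is a conditional expectation of $y_j$, the $j$th summand equals $\mathbb E(x_j-y_j)^2$. Its average over the features is $2\,\mathbb E\Delta(x,Y)$, which proves the lemma. ∎

**Lemma 3.2** (The exceptional set is sparse). *Every $x\in F$ satisfies $\mu(F\cap B(x,r))<\delta/k$.*

*Proof.* Otherwise, let $\nu$ be $\mu$ conditioned on $F\cap B(x,r)$, and apply Lemma 3.1 with $K=k/\delta$. Since $a_1\le2$, we obtain
$$2\lambda(a_2-4\tau)<2\ln(k/\delta)+2\lambda(a_1+12\tau).$$
This contradicts (3). ∎

The next lemma attaches a center in $L^2(\mathcal F)$ to each key. The algorithm never computes these centers.

**Lemma 3.3** (Centers). *There are vectors $o(u)\in L^2(\mathcal F)$, determined by $u$, $\mu$ and the features, such that every fixed $x\notin F$ satisfies*
$$\imath(x,g(x))\le\lambda(a_2-3\tau)\qquad\text{and}\qquad\|\phi_x-o(g(x))\|^2\le a_2-2\tau$$
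*with probability at least $1-36/(\tau^2\lambda)$.*

*Proof.* Given $u$, let $\mu_j$ be the probability measure proportional to $\prod_{i<j}(1+\tau u_if_i(y))\,d\mu(y)$. Set
$$o_j=\int\phi_y\,d\mu_j(y),\qquad o(u)=\frac1t\sum_jo_j .$$
Now take $u=U=g(x)$. The pairs $(f_j,U_j)$ are independent, and $o_j$ depends only on the pairs before $j$. Telescoping the normalizing constants gives
$$\imath(x,U)=\sum_jZ_j,\qquad Z_j=\ln\frac{1+\tau U_jf_j(x)}{1+\tau U_jo_j(f_j)},\qquad |Z_j|\le3\tau .$$
Let $\bar Z_j$ be the mean of $Z_j$ given the earlier pairs. By (1),
$$\bar Z_j=\mathbb E_f\,\kappa(\tau f(x),\tau o_j(f))\ge\frac{\tau^2}2\|\phi_x-o_j\|^2 .$$
Convexity therefore gives
$$\lambda\|\phi_x-o(U)\|^2\le\sum_j\bar Z_j. \tag{7}$$

The martingale sum $\sum_j(Z_j-\bar Z_j)$ has variance at most $9\tau^2t=18\lambda$.

Changing one pair $(f_j,U_j)$ changes $\ln W(U\mid y)$ by at most $3\tau$ for every $y$. It therefore changes $\imath(x,U)$ by at most $6\tau$. So $\imath(x,U)$, whose mean is $C(x)$, also has variance at most $18\lambda$.

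By Chebyshev's inequality, with the stated probability,
$$\imath(x,U)\le C(x)+\tau\lambda\qquad\text{and}\qquad\sum_j\bar Z_j\le\imath(x,U)+\tau\lambda .$$
Combine these with $C(x)\le\lambda(a_2-4\tau)$ and (7). ∎

**Lemma 3.4** (Few keys are needed). *There is a set $\mathcal G$ of at most $Ne^{-2\tau\lambda}$ keys, determined by $\mu$ and the coins of $g$, such that every fixed $x\notin F$ has $g(x)\in\mathcal G$ with probability $1-o(1)$.*

*Proof.* Write $u^{(i)}$ for block $i$ of $u$, and give each key the weight
$$\omega(u)=\frac{W(u\mid\mu)}{\prod_i\max(E_{i,u^{(i)}},4^{-b})}.$$
For an exponential variable $E$ of mean 1, splitting the integral at $4^{-b}$ and at 1 gives $\mathbb E[1/\max(E,4^{-b})]\le2+b\ln4$. By the choice of $b$,
$$\mathbb E\sum_u\omega(u)\le(2b+2)^{t/b}\le e^{\tau\lambda/4}.$$
If the total weight exceeds $e^{\tau\lambda/2}$, which has probability $o(1)$, set $\mathcal G=\emptyset$. Otherwise, let $\mathcal G$ consist of the keys of weight at least $e^{-\lambda(a_2-5\tau/2)}$. In both cases $|\mathcal G|\le e^{\lambda(a_2-2\tau)}\le Ne^{-2\tau\lambda}$.

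Fix $x\notin F$, and let $R_i$ be the minimum ratio that defines $g_i(x)$. Since $W_i(\cdot\mid x)\ge4^{-b}$,
$$\max(E_{i,g_i(x)},4^{-b})\le W_i(g_i(x)\mid x)\max(R_i,1).$$
Thus
$$\omega(g(x))\ge \frac{e^{-\imath(x,g(x))}}{\prod_i\max(R_i,1)} .$$
The denominator has mean at most $2^{t/b}\le e^{\tau\lambda/4}$, so it is at most $e^{\tau\lambda/2}$ with probability $1-o(1)$. Lemma 3.3 now gives $\omega(g(x))\ge e^{-\lambda(a_2-5\tau/2)}$ with probability $1-o(1)$. ∎

Fix the coins of $g$. Call $x$ *regular* if $g(x)\in\mathcal G$ and $\|\phi_x-o(g(x))\|^2\le a_2-2\tau$. Let $s(x)$ be the $\mu$-mass of the points in $B(x,cr)$ that have key $g(x)$. For an arbitrary stream, count only the points that arrive before $x$.

**Lemma 3.5** (Regular points have close bucket-mates). *For every key $u$ and every $s\ge0$, the regular points $x$ with $g(x)=u$ and $s(x)\le s$ have total mass at most $(2s+1/n)/\tau$.*

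*Proof.* Let $R$ be this set, and assume $\mu(R)>0$. Draw $X,X'$ independently from $\mu$ conditioned on $R$. Then
$$\mathbb E\,\Delta(X,X')=\mathbb E\|\phi_X-\mathbb E\phi_X\|^2\le\mathbb E\|\phi_X-o(u)\|^2\le a_2-2\tau .$$
By Markov's inequality, $\Delta(X,X')<a_2$ with probability at least $2\tau/a_2\ge\tau$. So the pairs in $R\times R$ at distance at most $cr$ have mass at least $\tau\mu(R)^2$.

For a Poisson stream, this mass is at most $s\mu(R)$. For an arbitrary stream, charge each pair of distinct points to its later member and count the diagonal separately. This gives the bound $(2s+1/n)\mu(R)$. Comparing the lower and upper bounds proves the lemma. ∎

These lemmas give the main theorem.

**Theorem 3.6.** *Suppose $(\mathcal X,D)$ has an $(r,cr,a_1,a_2)$-separating family with ratio $\varrho$. Let $k$ be sufficiently large and $n\ge N$, where $N\le k^{1/(1-\varrho)+\epsilon}$ is defined above. On every input of Problem 1, Algorithm 1 has the following guarantees.*

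- *It uses $O(N)$ cells, each holding $O(1)$ points.*
- *A query or insertion accesses at most one cell. It takes $O(\log k)$ feature evaluations and arithmetic operations, and $O(1)$ distance computations.*
- *There is a set $F$, independent of the coins, such that $\mu(F\cap B(x,r))<\delta/k$ for all $x\in F$, and*
$$\Pr[q\notin F\text{ and }q\text{ fails}]\le\delta .$$

*In $\ell_p^d$ with $1\le p\le2$, one can take $N\le k^{c^p/(c^p-1)+\epsilon}$, with time $O(d\log k)$ per operation.*

*Proof.* The resource bounds hold because $b$ and $L$ are constants. Sparsity of $F$ is Lemma 3.2. For the failure probability, put
$$M_u=\mu(g^{-1}(u)),\qquad s_u=\ln(8/\delta)\left(\frac1N+\frac{M_u}L\right).$$
A query $q\notin F$ can fail only in one of four ways.

*The query is not regular.* By Lemmas 3.3 and 3.4, this has probability $o(1)$.

*The query is regular, but $s(q)\le s_{g(q)}$.* By Lemma 3.5 and $n\ge N$, this has probability at most
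$$\sum_{u\in\mathcal G}\frac{2s_u+1/n}\tau\le\frac{2\ln(8/\delta)+1}{\tau}\cdot\frac{|\mathcal G|}N+\frac{2\ln(8/\delta)}{\tau L}\le o(1)+\frac\delta4 .$$

*We have $s(q)>s_u$ for $u=g(q)$, but the priorities are unfavorable.* Consider the available points with key $u$, and call such a point *close* if it lies in $B(q,cr)$. In both input models, the probability that no close point is sampled is at most $e^{-Ns(q)}$. The probability that there are at least $L$ points and none of the $L$ lowest in priority is close is at most $(1-s(q)/M_u)^L$. Each bound is at most $\delta/8$. Outside these two events, the close point of lowest priority is sampled and ranks among the first $L$ with key $u$.

*A sampled point with a different key shares the query's cell.* The expected number of sampled points is $N$, so this has probability at most $\delta/4$.

If none of these events occurs, the cell contains a close point. Their total probability is at most $3\delta/4+o(1)\le\delta$. The statement for $\ell_p^d$ follows from Section 2.1 after decreasing $\epsilon$. ∎

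### 3.3 Consequences for Dense Streams

We keep the hypotheses of Theorem 3.6 and bound $\mu(F)$. The occupancy assumption of [DDB25] gives the case $\Lambda=1$ of the next statement.

**Corollary 3.7.** *Suppose every point in the support of $\mu$ has occupancy between $m$ and $\Lambda m$, and let $k=n/m$.*

*(a) The query succeeds with probability at least $1/(1+\Lambda)-2\delta$.*

*(b) Suppose also that the stream is Poisson in Euclidean space, and that $\mu$ is invariant under a group of isometries acting transitively on its support. Then every fixed query in the support succeeds with probability at least $1-\delta$.*

*Proof.* (a) Consider the pairs $(x,y)$ with $x\in F$, $y\notin F$ and $D(x,y)\le r$. Their mass is at least $\mu(F)(1-\delta)/k$ and at most $(1-\mu(F))\Lambda/k$. Hence $1-\mu(F)\ge(1-\delta)/(1+\Lambda)$, and Theorem 3.6 gives the claim.

(b) Composing the Euclidean features with an isometry preserves their law. So both the cost and the failure probability are constant on the support. By sparsity, the support is not contained in $F$, and therefore it is disjoint from $F$. The common failure probability is then at most $\delta$. ∎

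For $m=n^\eta$ in Euclidean space, the sketch stores $O(n^{(1-\eta)c^2/(c^2-1)+\epsilon})$ points. This is sublinear whenever $\eta>1/c^2$ and $\epsilon$ is small.

The next theorem needs neither a probabilistic model nor equal occupancies.

**Theorem 3.8.** *Suppose the packing number is at most $k$.*

*(a) The query succeeds with probability at least $1-2\delta$.*

*(b) For arbitrary streams, there is a one-pass algorithm that, at each arrival, either keeps the point or names an earlier kept point within distance $cr$. In expectation it uses space for $O(N\log n)$ points and performs $O(n)$ operations of Algorithm 1.*

*Proof.* (a) Among the support points in $F$, choose a maximal set with pairwise distances greater than $r$. It has at most $k$ points, and their $r$-balls cover all support points in $F$. Each ball contains less than $\delta/k$ mass of $F$. Thus $\mu(F)\le\delta$.

(b) Take $\delta=1/8$. By (a), a sketch configured for length $n'\ge N$ fails on at most $n'/4$ arrivals in expectation, on any subsequence of that length. The same bound holds for a shorter subsequence, since we can pad it with repetitions of its last point.

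Let $J$ be the least integer with $2^JN\ge n$, and put $n_j=2^{J-j}N$. Level 0 receives the stream. For $j<J$, level $j$ cuts its input into consecutive pieces of length $n_j$ and runs a fresh sketch on each piece. It immediately passes every failed arrival to level $j+1$. We permanently keep every point that is sampled at some level, and every point that reaches level $J$. Every other point has received a valid answer, and that answer is a kept point.

Let $Y_j$ be the number of arrivals at level $j$. The input of a level is independent of its own coins, so
$$\mathbb E[Y_{j+1}\mid Y_j]\le\left\lceil\frac{Y_j}{n_j}\right\rceil\frac{n_j}4\le\frac{Y_j+n_j}4 .$$
By induction, $\mathbb EY_j\le n_j$. In expectation, each level $j<J$ therefore creates at most two sketches and samples at most $N$ points. Also $\mathbb EY_J\le N$ and $\sum_j\mathbb EY_j\le4n$. ∎

### 3.4 ANN in the Turnstile and Sliding-Window Models

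To allow deletions, store all sampled points of a cell in a balanced tree ordered by priority, and copy the lowest $L+1$ into the cell. A deletion identifies the insertion it cancels. If that point was sampled, we find it through a dictionary and remove it. For a sliding window, a queue of the sampled points determines when they expire. These changes add logarithmic time to an update.

**Corollary 3.9.** *Let the updates be independent of the coins. Suppose that at query time one of the following holds.*

- *The live points and the query form a Poisson input of Problem 1.*
- *There are $n$ live points with empirical distribution $\mu$, and $q$ is a uniformly random one, to be answered by another.*

*Then the failure bound of Theorem 3.6 holds. The query reads one cell, and the sketch holds $O(N)$ points in expectation at that time.*

*Proof.* The live points have independent uniform priorities, and deleted points do not affect the cell contents. Lemma 3.5 needs only that, of two distinct points, at least one is available to the other. Holding $L+1$ points allows the query to skip itself. The proof of Theorem 3.6 now applies unchanged. ∎

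### 3.5 Lower Bound

A *$T$-probe sketch* has $S$ cells of $k^{o(1)}$ bits, filled arbitrarily from the stream. A query reads $T$ cells adaptively, where $T$ is constant. It also has free access to random coins and to $o(k)$ bits of data-dependent *advice*, which may describe a hash function.

We work in $\{\pm1\}^d$ with $d=\lceil\ln^2k\rceil$. On this space, Algorithm 1 is a one-probe sketch without advice.

The hard instance has hidden centers. We first show that a small sketch cannot predict a query's center better than the query itself does.

**Lemma 3.10.** *Fix $\beta,\gamma,\xi\in(0,1)$, and suppose $S^T\le k^{(1-\xi)/\beta^2}$. Let $z_1,\dots,z_k$ be independent uniform points, and let the memory and advice be any randomized function of them. Let $I$ be uniform in $[k]$, and let $q$ be a fresh $\beta$-copy of $z_I$. Then the output $y(q)\in\{\pm1\}^d$ satisfies*
$$\Pr\big[\langle y(q),z_I-\beta q\rangle\ge\gamma d\big]=o(1).$$

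*Proof.* Fix the coins. A state $\mathsf M$ of the memory and advice partitions the queries into at most $S^T$ classes, according to the sequence of addresses probed. Let $A(q)$ be the class of $q$. Put $\Theta=k^{1-\xi/2}$, and call a class $A$ *light for $z$* if $P_z(A)\le\Theta\,\mathrm{vol}(A)$. Define
$$\Psi_{\mathsf M}(z)=\Pr_{q\sim P_z}\big[A(q)\text{ is light for }z\text{ and }\langle y(q),z-\beta q\rangle<\gamma d\big].$$

*Step 1: for every fixed state and uniform $z$, we have $\mathbb E_z\Psi_{\mathsf M}(z)=1-o(1)$.*

Given $q$, the coordinates of $z$ are independent with means $\beta q_j$. By Hoeffding's inequality, the inner product is at least $\gamma d$ with probability at most $e^{-\gamma^2d/2}$.

Take $\theta=\xi/4$. By (2), the probability that $A(q)$ is not light is at most
$$\begin{aligned}
\sum_A\frac{\mathbb E_zP_z(A)^{1+\theta}}{(\Theta\,\mathrm{vol}(A))^{\theta}}
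&\le\Theta^{-\theta}\sum_A\mathrm{vol}(A)^{1-\beta^2\theta(1+\theta)}\\
&\le\Theta^{-\theta}(S^T)^{\beta^2\theta(1+\theta)}\le k^{-\xi^2/16}.
\end{aligned}$$
The first inequality uses $\frac{1+\theta}{1+\beta^2\theta}-\theta\ge1-\beta^2\theta(1+\theta)$. The second uses concavity and $\sum_A\mathrm{vol}(A)=1$.

*Step 2: for each constant $\zeta\in(0,1)$, every $\Psi_{\mathsf M}$ is uniformly within $\zeta$ of a member of a fixed family of $2^{o(k)}$ functions with values in $[0,1]$.*

Put
$$\psi(z,A)=\mathbf 1[A\text{ is light for }z]\cdot\frac{\Pr_{q\sim P_z}[q\in A,\ \langle y(q),z-\beta q\rangle<\gamma d]}{\mathrm{vol}(A)}\in[0,\Theta].$$
Then $\Psi_{\mathsf M}(z)$ is the mean of $\psi(z,A)$ when $A$ is drawn with probability $\mathrm{vol}(A)$. Since this mean is at most 1, the variance is at most $\Theta$.

Draw $Q=\lceil3\Theta d/\zeta^2\rceil$ classes independently in this way. By Bernstein's inequality, their average errs by more than $\zeta$ at a given $z$ with probability at most $2e^{-d}$. Some choice of classes therefore works for all $2^d$ values of $z$.

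The advice, together with the $T$ addresses and cell contents read by a class, determines that class and all of its outputs. Hence the average, clipped to $[0,1]$, is described by $o(k)+QT\cdot k^{o(1)}=o(k)$ bits. The family of all functions with such a description does not depend on the centers.

*Step 3: transfer to the actual centers.*

Apply Hoeffding's inequality and a union bound over this family. With probability $1-o(1)$, each member has an average over $z_1,\dots,z_k$ within $\zeta$ of its mean. On this event, every state satisfies
$$\frac1k\sum_i\Psi_{\mathsf M}(z_i)\ge1-3\zeta-o(1).$$
So the probability in the lemma is at most $3\zeta+o(1)$. Since $\zeta$ is arbitrary, the lemma follows. ∎

**Theorem 3.11** (Space lower bound). *Fix $1\le p\le2$, $c>1$ and $\epsilon>0$, and let $n\le k^{O(1)}$. Consider a $T$-probe sketch for Poisson streams in $\{\pm1\}^d$ under the $\ell_p$ distance. In each part below, the claim holds for a suitable radius $r$.*

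*(a) Suppose the sketch succeeds with probability $\Omega(1)$ whenever the packing number is $k$ and every support point has occupancy exactly $n/k$. Then*
$$S^T\ge k^{c^p/(c^p-1)-\epsilon}.$$

*(b) Fix $\Lambda>1$. Suppose the sketch succeeds with probability $1/\Lambda+\Omega(1)$ whenever every support point has occupancy between $n/(\Lambda k)$ and $n/k$. Then*
$$S^T\ge k^{(c^p/(c^p-1))^2-\epsilon}.$$

*Proof.* Draw $k$ uniform centers and $\lceil n\rceil$ independent $\beta$-copies of each. A center and its copies form a *cluster*. Fix a small constant $\gamma\le(\beta-\beta^3)/3$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all pairwise inner products are within $\gamma d$ of their means. These means are $\beta d$ for a copy and its center, $\beta^2d$ for two copies of one center, and 0 across clusters. Recall that $\|x-y\|_p^p=2^{p-1}(d-\langle x,y\rangle)$.

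(a) Take $\beta^2>1-c^{-p}$, and let $\mu$ be uniform on the copies. Set $r^p=2^{p-1}(1-\beta^2+\gamma)d$, with $\gamma$ small enough that $c^p(1-\beta^2+\gamma)<1-\gamma$. On the event above, copies in one cluster are within distance $r$, and different clusters are more than $cr$ apart. Thus $\mu$ satisfies both hypotheses.

The copy chosen as the query occurs in the stream with probability at most $1/k$. Up to this error in total variation, the query is a fresh copy of a uniformly chosen center $z_I$, as in Lemma 3.10. A correct answer $y$ is another copy of $z_I$, so
$$\langle y,z_I-\beta q\rangle\ge(\beta-\gamma)d-\beta(\beta^2+\gamma)d\ge\gamma d .$$
Lemma 3.10 therefore forces $S^T>k^{(1-\xi)/\beta^2}$ for every fixed $\xi>0$ and all large $k$. Choose $\xi$ small and $\beta^2$ close to $1-c^{-p}$.

(b) Take $\beta>1-c^{-p}$. Let $\mu$ spread mass $1/\Lambda$ uniformly over the centers and the rest uniformly over the copies. Set $r^p=2^{p-1}(1-\beta+\gamma)d$, with $c^p(1-\beta+\gamma)<1-\gamma$. The $r$-ball of each support point contains the center of its cluster, and the $cr$-ball meets no other cluster. So the occupancy hypothesis holds.

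The query is a center with probability only $1/\Lambda$. Hence the sketch succeeds with probability $\Omega(1)$ when the query is a copy. A correct answer is then another copy of $z_I$, as in (a), or $z_I$ itself. In the latter case,
$$\langle z_I,z_I-\beta q\rangle\ge(1-\beta^2-\gamma)d\ge\gamma d .$$
Apply Lemma 3.10 with $\xi$ small and $\beta$ close to $1-c^{-p}$. ∎

**Remark** (Consequences of the lower bound). Part (a) matches Corollary 3.7(a) and Theorem 3.8(a) when $T=1$. It also applies to arbitrary streams: draw the $n$ arrivals independently from the same $\mu$, and fix a position at which the sketch succeeds with constant probability.

Part (b) is the worst-case exponent of [ALRW17], placed inside a Poisson stream. It shows that the exceptional set cannot be removed. Below that exponent, the success probability $1/(1+\Lambda)$ in Corollary 3.7 cannot be raised beyond $1/\Lambda$.

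## 4 Conclusion

For streams that supply their own queries and have packing number $k$, the one-probe space exponent of ANN in $\ell_p$, $1\le p\le2$, is exactly $c^p/(c^p-1)$. The same holds under equal occupancy $n/k$, for any constant success probability below $1/2$. A single data-independent table attains this exponent, which is the square root of the exponent for arbitrary queries.

We do not determine the trade-off at polynomial query time. In particular, we do not settle whether space $k^{1+o(1)}$ is compatible with the query and update times of [DDB25]. For $T>1$ probes, our upper and lower exponents differ by a factor of $T$. Finally, evaluating one block of the hash takes $2^b$ steps, which is a large constant when $\epsilon$ is small. A practical implementation would need a faster block sampler.
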